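\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\aff}{\operatorname{aff}}

\begin{document}
\title{Convex Projection with Few Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex projection onto $\R^m$ can be solved through a multi-objective convex problem with $m+1$ objectives, and the error tolerance then changes by a constant multiplier. We ask what replaces this multiplier when only $k<m$ objectives are available. Arbitrary additional variables and convex constraints are allowed, provided they do not depend on the set being projected. If no bound on the projected set is known, the error cannot be controlled. If a bound is known, two objectives suffice in every dimension. For $2\le k<m$ we show that there is a compact reformulation in which every finite $\omega(\epsilon)$-infimizer yields a finite $\epsilon$-solution of the projection if and only if
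\[
\int_0^1 \frac{\omega(\epsilon)^{(k-1)/2}}{\epsilon^{(m-1)/2}}\,\frac{d\epsilon}{\epsilon}<\infty .
\]
In particular, the exponent $\frac{m-1}{k-1}$ is critical and is not attained. If the reformulation only has to be bounded in the sense of vector optimization and $3\le k<m$, the exact criterion becomes $\omega(\epsilon)=o(\epsilon)$.

The same two criteria govern the reduction of a convex vector optimization problem with values in $\R^m$ to a problem with $k$ objectives.
\end{abstract}

\section{Introduction}

We begin with the reason for caring about the number of objectives. Solvers for multi-objective convex problems, such as \cite{ESS11,LRU14,DLSW22}, maintain polyhedra in the objective space, so their effort depends strongly on its dimension. With two objectives, repeated subdivision of an interval is all that is needed \cite{R92}. These solvers are also applied to problems that have no objectives to begin with. A prominent one is convex projection, which arises in multivariate dynamic programming and in the computation of reachable sets \cite{KR22,SZC18}. The aim of this paper is to find out how few objectives this application requires, and how much accuracy is lost by saving them.

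We first recall what is known. For a convex set $S\subseteq\R^n\times\R^m$, the \emph{convex projection} is the problem
\begin{equation}\label{CP}\tag{CP}
\text{compute } Y=\{y\in\R^m \mid \exists x\in\R^n:\ (x,y)\in S\}.
\end{equation}
L\"ohne and Wei{\ss}ing \cite{LW16} proved for polyhedral $S$ that it is equivalent to
\begin{equation}\label{standard}
\min \begin{pmatrix} y\\ -\mathbf 1^{\mathsf T}y\end{pmatrix}
\text{ with respect to } \le_{\R^{m+1}_+} \text{ subject to } (x,y)\in S .
\end{equation}
Kov\'a\v{c}ov\'a and Rudloff \cite{KR22} extended this to convex $S$. The two problems have the same exact solutions, and an approximate solution of either one solves the other after the tolerance is multiplied by a constant. They found the sharp constants for every $p$-norm. Related error bounds are given in \cite{LZS21}.

Problem \eqref{standard} is one member of a large family. For a convex set $G\subseteq\R^m\times\R^k$ that does not depend on $S$, consider
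\begin{equation}\label{MOCP}\tag{MOCP$_G$}
\min z \text{ with respect to } \le_{\R^k_+} \text{ subject to } (x,y)\in S,\ (y,z)\in G .
\end{equation}
We call $G$ a \emph{lifting}. Liftings cover linear objectives in $y$, convex objectives in $y$ (through their epigraphs), and auxiliary variables with convex constraints (by projecting these out). Our question is the following. Given $k<m$, for which functions $\omega$ is there a lifting such that solving \eqref{MOCP} with tolerance $\omega(\epsilon)$ always solves \eqref{CP} with tolerance $\epsilon$?

If nothing is known about $Y$, there is no such function. If $Y$ lies in a known ball, a single lifting with two objectives recovers the exact solutions of all such projections. For approximate solutions we obtain two necessary and sufficient conditions.

The first concerns compact liftings. These preserve compactness of the feasible set, which solvers commonly assume. Here $\omega$ has to pass an integral test (Theorem~\ref{thm_compact}). It may be as large as $\epsilon^{(m-1)/(k-1)}$ up to a logarithmic factor, and this factor cannot be removed. The reason is that different tolerances must be served by essentially different parts of the Pareto frontier, whose total size is finite.

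The second condition concerns liftings for which \eqref{MOCP} is merely bounded. With three objectives, and in any dimension, $\omega$ can then be any function of order $o(\epsilon)$. A constant multiplier remains impossible for all $k<m$ (Theorem~\ref{thm_bounded}). For non-compact liftings with exactly two objectives we do not determine the exact condition. We also make no claim that our liftings lead to faster computations.

To our knowledge, \eqref{MOCP} with $k<m$ has not been studied before. The additional dimension in \eqref{standard} is avoided in \cite{KR23} by a dedicated algorithm that works in $\R^m$. Work on objective reduction, such as \cite{GL77}, removes objectives that are redundant in a given instance. The vertex bound of \cite{BI75} implies $\omega(\epsilon)=O(\epsilon^{(m-1)/(k-1)})$ for compact liftings by counting points, see Example~\ref{ex_count}. Counting yields neither the existence of a lifting nor the integral test.

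Several of our tools are classical. Approximating a convex body through its points nearest to a $\sqrt\epsilon$-net of a surrounding sphere is the idea of \cite{D74,BI75}. Rescaled bump functions on disjoint cubes are familiar from quantitative versions of Sard's theorem \cite{Y83}, and reducing dimension along space-filling curves is familiar from global optimization \cite{SS00}. Our negative results use Minty's parametrization of monotone relations \cite{M62}.

Section~\ref{sec_prelim} fixes the notation and the solution concepts. Section~\ref{sec_lift} introduces liftings and contains the main results, followed by examples. Section~\ref{sec_CVOP} transfers the results to convex vector optimization problems.

\section{Preliminaries}\label{sec_prelim}

\subsection{Notation}

We write $\cl$, $\conv$ and $\aff$ for the closure, the convex hull and the affine hull. The inner product is $a\cdot b$ and $\|\cdot\|$ is the Euclidean norm. Other norms would only change constants, to which our criteria are insensitive. In $\R^m$, the closed ball of radius $r$ around the origin is $B_r$, the unit ball is $B$, and the unit sphere is $\Sph$. In $\R^k$, the basis vectors are $e^{(i)}$ and the vector of ones is $\mathbf 1$. We set
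\[
\Delta=\{w\in\R^k_+\mid \mathbf 1\cdot w=1\},\qquad H=\{\xi\in\R^k\mid \mathbf 1\cdot \xi=0\},
\]
and $\pi$ is the orthogonal projection onto $H$. The map $\proj_y$ sends $(x,y)$ to $y$. The symbols $c_1,c_2,\dots$ denote positive constants that do not depend on the tolerance.

\subsection{Solution Concepts}

We use the concepts of \cite{KR22,LRU14}. Let $S$ be nonempty. The problem \eqref{CP} is \textbf{bounded} if $Y$ is bounded. A set $\bar S\subseteq S$ is a \textbf{solution} if $Y\subseteq\cl\conv\proj_y[\bar S]$. A nonempty finite set $\bar S\subseteq S$ is a \textbf{finite $\epsilon$-solution} if
\[
Y\subseteq\conv\proj_y[\bar S]+B_\epsilon .
\]

Now consider a multi-objective problem whose attainable objective vectors form a nonempty convex set $Z\subseteq\R^k$. Its \textbf{upper image} is $\mathcal P=\cl(Z+\R^k_+)$. The problem is \textbf{bounded} if $Z$ is bounded from below, that is, $Z\subseteq\{q\}+\R^k_+$ for some $q$. A set of feasible points with objective vectors $\bar Z$ is an \textbf{infimizer} if $\mathcal P=\cl\conv(\bar Z+\R^k_+)$. It is a \textbf{finite $\delta$-infimizer} if it is nonempty and finite and
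\begin{equation}\label{infimizer}
\mathcal P\subseteq\conv\bar Z+\R^k_+-\delta\{\mathbf 1\}.
\end{equation}
If it also consists of Pareto minimizers, it is a \textbf{finite $\delta$-solution}. We leave the direction $\mathbf 1$ unnormalized, which changes $\delta$ by the factor $\sqrt k$ compared with \cite{KR22}.

\begin{lemma}\label{lem_basic}
Let the multi-objective problem be bounded and put $h(w)=\inf_{z\in Z}w\cdot z$.
\begin{enumerate}
\item The function $h$ is concave and continuous on $\Delta$.
\item For a nonempty finite set $\bar Z$, condition \eqref{infimizer} holds if and only if $\min_{z\in\bar Z}w\cdot z\le h(w)+\delta$ for all $w\in\Delta$.
\item A finite $\delta$-infimizer exists for every $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
As an infimum of linear functions, $h$ is concave and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous \cite[Theorem 10.2]{R70}. The second claim follows by separation, since the right-hand side of \eqref{infimizer} is closed and convex. For the third, the relatively open sets $\{w\in\Delta\mid w\cdot z<h(w)+\delta\}$ with $z\in Z$ cover $\Delta$, so finitely many of them do.
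\end{proof}

\section{Liftings}\label{sec_lift}

\subsection{Definitions}

The prior information about the projection is a set $D$ that is known to contain $Y$. We consider $D=\R^m$ and $D=B$. Any other known bound is reduced to the second case by scaling.

\begin{definition}
A \textbf{lifting} of $D$ with $k$ objectives is a convex set $G\subseteq D\times\R^k$ such that for each $y\in D$ the fiber $G(y)=\{z\mid (y,z)\in G\}$ is nonempty and bounded from below.
\end{definition}

For $y\in D$, a nonempty convex set $Y\subseteq D$ and $w\in\Delta$, let
\[
\varphi(y,w)=\inf_{z\in G(y)}w\cdot z,\qquad \varphi_Y(w)=\inf_{y\in Y}\varphi(y,w).
\]
Thus $\varphi_Y$ is the function $h$ of Lemma~\ref{lem_basic} for the problem \eqref{MOCP}. The function $\varphi$ is finite, convex in $y$, and concave and continuous in $w$. We call $G$ \textbf{Lipschitz} if all functions $\varphi(\cdot,w)$ have a common Lipschitz constant.

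\begin{definition}\label{def_tol}
A nondecreasing function $\omega:(0,1]\to(0,\infty)$ is a \textbf{tolerance function} of $G$ if the following holds for every bounded problem \eqref{CP} with $Y\subseteq D$ and every $\epsilon\in(0,1]$: the $(x,y)$-components of each finite $\omega(\epsilon)$-infimizer of \eqref{MOCP} form a finite $\epsilon$-solution of \eqref{CP}.
\end{definition}

By \cite[Section 3.2.2]{KR22}, the lifting behind \eqref{standard} has the tolerance function $\epsilon/\sqrt{m^2+m-1}$. In \eqref{standard} every feasible point is a minimizer, so approximate infimizers and approximate solutions coincide. For general liftings they differ. We use infimizers, so that the guarantee does not rely on a solver returning exact minimizers. Our positive results therefore apply to finite $\delta$-solutions as well, while the negative ones refer to Definition~\ref{def_tol} as stated.

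Multiplying all objectives by $a>0$ turns a tolerance function $\omega$ into $a\omega$. We will use this rescaling freely.

\subsection{Associated Problems with Few Objectives}

\subsubsection{Relation of Boundedness}

Each function $\varphi(\cdot,e^{(i)})$ has a subgradient $a_i$ at the origin. Hence there are numbers $b_i$ with
\begin{equation}\label{minorant}
z_i\ge a_i\cdot y+b_i\qquad\text{for all }(y,z)\in G,\ i=1,\dots,k .
\end{equation}
So \eqref{MOCP} is bounded whenever \eqref{CP} is. For $k\le m$ and $D=\R^m$ the converse fails, and this destroys all control of the error.

\begin{proposition}\label{prop_nobound}
A lifting of $\R^m$ with $k\le m$ objectives has no tolerance function.
\end{proposition}

\begin{proof}
There is $v\in\Sph$ with $a_i\cdot v\ge0$ for all $i$. Indeed, the $a_i$ either form a basis of $\R^m$ or have a common orthogonal vector. By \eqref{minorant}, problem \eqref{MOCP} for the ray $Y=\R_+v$ is bounded. For any $\delta>0$ it has a finite $\delta$-infimizer, whose $y$-components lie in a segment $[0,t]v$. The same set is a finite $\delta$-infimizer for the segment $Y=[0,t+2]v$. It does not yield a finite $1$-solution of this bounded projection.
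\end{proof}

Without prior information, the number $m+1$ in \eqref{standard} is therefore optimal. From now on $D=B$.

\subsubsection{Relation of Solutions}

We can now state the two main results. In both, $\omega:(0,1]\to(0,\infty)$ is a nondecreasing function.

\begin{theorem}\label{thm_compact}
Let $2\le k<m$. There is a compact lifting of $B$ with $k$ objectives and tolerance function $\omega$ if and only if
\begin{equation}\label{test}
\int_0^1 \frac{\omega(\epsilon)^{(k-1)/2}}{\epsilon^{(m-1)/2}}\,\frac{d\epsilon}{\epsilon}<\infty .
\end{equation}
In this case the lifting can be chosen Lipschitz.
\end{theorem}

\begin{theorem}\label{thm_bounded}
Let $3\le k<m$. There is a lifting of $B$ with $k$ objectives and tolerance function $\omega$ if and only if $\omega(\epsilon)/\epsilon\to0$ as $\epsilon\to0$. In this case the lifting can be chosen closed and Lipschitz.
\end{theorem}

Table~\ref{tab} summarizes the situation. Put $\epsilon_j=2^{-j}$. Since $\omega$ is monotone, \eqref{test} is equivalent to
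\begin{equation}\label{sum}
\sum_{j\ge0}\omega(\epsilon_j)^{(k-1)/2}\,\epsilon_j^{-(m-1)/2}<\infty .
\end{equation}

\begin{table}[h]
\centering
\caption{Tolerance functions that can be achieved.}\label{tab}
\begin{tabular}{cccc}
\hline\hline
$D$ & lifting & objectives & tolerance functions\\ \hline
$\R^m$ & problem \eqref{standard} & $k=m+1$ & linear \cite{KR22}\\
$\R^m$ & arbitrary & $k\le m$ & none\\
$B$ & compact & $2\le k<m$ & exactly those with \eqref{test}\\
$B$ & arbitrary & $3\le k<m$ & exactly those of order $o(\epsilon)$\\ \hline\hline
\end{tabular}
\end{table}

The proofs start from a lemma that expresses Definition~\ref{def_tol} through weighted sums.

\begin{lemma}\label{lem_detect}
Let $G$ be a lifting of $B$.
\begin{enumerate}
\item Suppose that for all $\epsilon\in(0,1]$, all $y_0\in B$ and all nonempty convex $Y'\subseteq B$ with $\dist(y_0,Y')>\epsilon$ there is $w\in\Delta$ with $\varphi_{Y'}(w)>\varphi(y_0,w)+\omega(\epsilon)$. Then $\omega$ is a tolerance function of $G$.
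\item Let $\omega$ be a tolerance function of $G$. If $Y'\subseteq Y\subseteq B$ are nonempty convex sets and $Y\not\subseteq Y'+B_\epsilon$, then $\varphi_{Y'}(w)>\varphi_Y(w)+\omega(\epsilon)/2$ for some $w\in\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $Y'$ be the convex hull of the $y$-components of a finite $\omega(\epsilon)$-infimizer. By Lemma~\ref{lem_basic}, $\varphi_{Y'}\le\varphi_Y+\omega(\epsilon)\le\varphi(y_0,\cdot)+\omega(\epsilon)$ for each $y_0\in Y$. Hence $\dist(y_0,Y')\le\epsilon$. As $Y'$ is compact, $Y\subseteq Y'+B_\epsilon$.

2. Suppose there is no such $w$. Then a finite $\frac{\omega(\epsilon)}2$-infimizer for $S'=\{0\}\times Y'$ is a finite $\omega(\epsilon)$-infimizer for $S=\{0\}\times Y$. Its $y$-components lie in $Y'$, so $Y\subseteq Y'+B_\epsilon$, a contradiction.
\end{proof}

We construct the liftings first. In the compact case, the weighted sum scalarizations will ask for the point of $Y$ nearest to a point $a$ on a surrounding sphere. As the weight runs through a small cube in $\Delta$, the point $a$ runs through a $(k-1)$-dimensional sheet of this sphere.

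\begin{proof}[Proof of Theorem~\ref{thm_compact}, sufficiency]
\emph{Step 1: sheets and cubes.} Spherical coordinates give a smooth map $\sigma:\R^{k-1}\times\R^{m-k}\to2\Sph$ that maps $[0,1]^{m-1}$ onto $2\Sph$. For $j\ge1$ choose a grid $T_j\subseteq[0,1]^{m-k}$ with at most $c_1\epsilon_j^{-(m-k)/2}$ points such that each point of $2\Sph$ is within $\sqrt{\epsilon_j}$ of $\sigma([0,1]^{k-1}\times T_j)$. For a small constant $\gamma>0$ put
\[
s_j=\gamma\,\big(\omega(\epsilon_{j-1})/\epsilon_j\big)^{1/2}.
\]
By \eqref{sum}, the series $\sum_j|T_j|\,s_j^{k-1}$ converges, and its value tends to zero with $\gamma$.

For small $\gamma$ we can therefore place in $\Delta$ cubes $Q_{j,\tau}$, for $j\ge1$ and $\tau\in T_j$, of dimension $k-1$ and side $3s_j$, with disjoint interiors. To see this, fix a cube $Q\subseteq\Delta$ and round each side up to a dyadic fraction of the side of $Q$. For small $\gamma$ the total volume is still less than that of $Q$. The cubes can then be placed, in order of decreasing size, in unused dyadic subcubes of $Q$.

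\emph{Step 2: the lifting.} Let $p_{j,\tau}:\aff\Delta\to\R^{k-1}$ be a similarity that maps $Q_{j,\tau}$ onto $[-1,2]^{k-1}$. Its ratio is $1/s_j$. Let $\chi:\R^{k-1}\to[0,1]$ be smooth, equal to $1$ on $[0,1]^{k-1}$, and supported in $(-1,2)^{k-1}$. For $y\in B$ and $w\in\aff\Delta$ define
\[
F(y,w)=-A\|w\|^2+\sum_{j,\tau}s_j^2\,\chi\big(p_{j,\tau}(w)\big)\,\big\|y-\sigma(p_{j,\tau}(w),\tau)\big\|^2 .
\]
At each $w$ at most one summand is nonzero. Hence $F$ is convex in $y$, and Lipschitz in $y$ uniformly in $w$.

The factor $s_j^2$ cancels the factor $s_j^{-2}$ from the chain rule. So the Hessians in $w$ of all summands are bounded by one constant, which we call $2A$. Since the supports are disjoint, $-A\|w\|^2$ plus any finite partial sum is concave in $w$. Thus $F$ is concave in $w$.

Every affine function on $\aff\Delta$ has the form $w'\mapsto w'\cdot z$. For $y\in B$ and $w\in\Delta$, a supergradient of $F(y,\cdot)$ at $w$ therefore gives $z\in\R^k$ with $w\cdot z=F(y,w)$ and $w'\cdot z\ge F(y,w')$ for all $w'\in\aff\Delta$. As $F$ is bounded on bounded sets, all these vectors $z$ lie in some cube $[-R,R]^k$. Consequently
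\[
G=\{(y,z)\in B\times[-R,R]^k\mid w\cdot z\ge F(y,w)\text{ for all }w\in\Delta\}
\]
is a compact Lipschitz lifting with $\varphi=F$.

\emph{Step 3: the tolerance.} Let $\dist(y_0,Y')>\epsilon$ as in Lemma~\ref{lem_detect}~(1), and choose $j$ with $\epsilon_j<\epsilon\le\epsilon_{j-1}$. There is $u\in\Sph$ with $u\cdot(y_0-y)\ge\epsilon$ for all $y\in Y'$. Choose $t\ge1$ with $y_0+tu\in2\Sph$. By Step 1 there are $p\in[0,1]^{k-1}$ and $\tau\in T_j$ such that $a=\sigma(p,\tau)$ equals $y_0+tu+b$ with $\|b\|^2\le\epsilon_j$. For $y\in Y'$,
\begin{align*}
\|y-a\|^2-\|y_0-a\|^2&=\|y_0-y\|^2+2t\,u\cdot(y_0-y)+2b\cdot(y_0-y)\\
&\ge2\epsilon-\|b\|^2>\epsilon_j .
\end{align*}
At the weight $w=p_{j,\tau}^{-1}(p)$ we have $\varphi(y,w)=-A\|w\|^2+s_j^2\|y-a\|^2$. Hence
\[
\varphi_{Y'}(w)-\varphi(y_0,w)\ge s_j^2\epsilon_j\ge\gamma^2\omega(\epsilon).
\]
By Lemma~\ref{lem_detect}~(1), $\gamma^2\omega/2$ is a tolerance function. Rescaling finishes the proof.
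\end{proof}

Without compactness there is far more room. Along a hyperbola in the first two objectives one can place arbitrarily many independent constraints at no cost in the third objective.

\begin{proof}[Proof of Theorem~\ref{thm_bounded}, sufficiency]
It is enough to treat $k=3$, as further objectives can be set to zero. After rescaling $\omega$, there are numbers $1=\theta_0>\theta_1>\dots$ tending to zero such that
\[
\omega(\epsilon)<4^{-i}\epsilon/12\qquad\text{for }0<\epsilon\le\theta_i .
\]
Split the positive integers into consecutive finite nonempty blocks $I_0,I_1,\dots$, large enough to choose vectors $u_\nu\in\Sph$ such that $\{u_\nu\mid\nu\in I_i\}$ is $\frac{\theta_{i+1}}4$-dense in $\Sph$. Let $n_i=\max I_i$. For $\nu\in I_i$ put
\[
w^\nu=(16^{-\nu},16^{\nu-n_i},1),\quad z^\nu=4^{-i}(16^{\nu},16^{n_i-\nu},1),\quad f_\nu(y)=\tfrac12(1-u_\nu\cdot y).
\]
Then $0\le f_\nu\le1$ on $B$. For $\mu\in I_i$ we claim that
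\begin{equation}\label{fool}
w^\mu\cdot z^\mu=3\cdot4^{-i},\qquad w^\mu\cdot z^\nu\ge4\cdot4^{-i}\quad\text{for }\nu\ne\mu .
\end{equation}
The equality is clear. Let $\nu\in I_l$. If $\nu>\mu$, then $\nu-\mu\ge\max\{1,l-i\}$, and the first coordinates contribute $4^{-l}16^{\nu-\mu}\ge4\cdot4^{-i}$. If $\nu<\mu$ and $l=i$, the second coordinates contribute $4^{-i}16^{\mu-\nu}$. If $l<i$, the third coordinates contribute $4^{-l}$. This proves \eqref{fool}.

Now define the closed convex set
\[
G=\{(y,z)\in B\times\R^3_+\mid w^\mu\cdot z\ge4^{-i}(3+f_\mu(y))\text{ for all }i\ge0,\ \mu\in I_i\}.
\]
For $y\in B$ and $\nu\in I_i$, relation \eqref{fool} shows that $z^\nu+4^{-i}f_\nu(y)e^{(3)}$ lies in $G(y)$ and satisfies the $\nu$-th constraint with equality. So $G$ is a lifting, and
\[
\min_{z\in G(y)}w^\nu\cdot z=4^{-i}(3+f_\nu(y)).
\]
It is Lipschitz, because $z\in G(y)$ implies $z+\frac12\|y-y'\|e^{(3)}\in G(y')$.

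Let $\dist(y_0,Y')>\epsilon$ and $\theta_{i+1}<\epsilon\le\theta_i$. Choose $u\in\Sph$ with $u\cdot(y_0-y)\ge\epsilon$ on $Y'$, and $\nu\in I_i$ with $\|u_\nu-u\|\le\epsilon/4$. Then $f_\nu(y)-f_\nu(y_0)\ge\epsilon/4$ on $Y'$. Since $\mathbf 1\cdot w^\nu\le3$, the weight $w=w^\nu/(\mathbf 1\cdot w^\nu)$ satisfies
\[
\varphi_{Y'}(w)-\varphi(y_0,w)\ge4^{-i}\epsilon/12>\omega(\epsilon).
\]
Lemma~\ref{lem_detect}~(1) gives the claim.
\end{proof}

For the converse statements we test an arbitrary lifting on balls. Call $(w,r,\lambda,u)\in\Delta\times[\frac14,\frac12]\times(0,\infty)\times\Sph$ a \textbf{contact} if
\begin{equation}\label{contact}
\varphi(y,w)\ge\varphi(ru,w)-\lambda(u\cdot y-r)\qquad\text{for all }y\in B .
\end{equation}
This says that the scalarization with weight $w$ over $B_r$ is solved at $ru$, with Lagrange multiplier $\lambda$. Taking $y=0$ gives $\lambda\le4(\varphi(0,w)-\varphi(ru,w))$. By \eqref{minorant} and the continuity of $\varphi(0,\cdot)$, this is bounded by a constant depending only on $G$. After rescaling we may assume that $\lambda<1$ for all contacts.

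Two lemmas are needed. The first shows that a tolerance function forces many contacts with large multipliers. The second shows that different contacts must keep apart.

\begin{lemma}\label{lem_contact}
Let $\omega$ be a tolerance function of $G$. For all $\epsilon\in(0,\frac14]$, $r\in[\frac14,\frac12]$ and $v\in\Sph$ there is a contact $(w,r,\lambda,u)$ with
\[
\lambda\ge\frac{\omega(\epsilon)}{4\epsilon}\qquad\text{and}\qquad\|u-v\|\le4\sqrt\epsilon .
\]
\end{lemma}

\begin{proof}
Let $Y'=B_r$ and $Y=\conv(B_r\cup\{(r+2\epsilon)v\})$. By Lemma~\ref{lem_detect}~(2) there is $w\in\Delta$ with
\begin{equation}\label{gap}
\varphi_{Y'}(w)>\varphi_Y(w)+\omega(\epsilon)/2 .
\end{equation}
The convex function $\varphi(\cdot,w)$ is continuous in the interior of $B$, so it has a minimizer over $B_r$. There it has a subgradient whose negative is normal to $B_r$ \cite[Theorem 27.4]{R70}. By \eqref{gap} this subgradient is not zero. So the minimizer is $ru$ and the subgradient is $-\lambda u$, for some $u\in\Sph$ and $\lambda>0$. This is \eqref{contact}.

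Minimizing \eqref{contact} over $Y$ and using \eqref{gap} gives
\[
\omega(\epsilon)/2<\lambda\big((r+2\epsilon)\,u\cdot v-r\big)\le2\lambda\epsilon .
\]
This is the bound on $\lambda$. It also shows $u\cdot v>r/(r+2\epsilon)\ge1-8\epsilon$, so $\|u-v\|^2\le16\epsilon$.
\end{proof}

\begin{lemma}\label{lem_mono}
Let $(w,r,\lambda,u)$ and $(w',r',\lambda',u')$ be contacts. Let $z,z'\in\R^k$ satisfy
\begin{align*}
w\cdot z&=\varphi(ru,w), & w'\cdot z&\ge\varphi(ru,w'),\\
w'\cdot z'&=\varphi(r'u',w'), & w\cdot z'&\ge\varphi(r'u',w).
\end{align*}
Then $\xi=\pi(z-w)$ and $\xi'=\pi(z'-w')$ satisfy
\begin{equation}\label{mono}
(\lambda-\lambda')(r-r')+\frac{\lambda+\lambda'}8\,\|u-u'\|^2\le\frac14\,\|\xi-\xi'\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{contact} for the first contact at $y=r'u'$ and for the second at $y=ru$. Adding the results gives
\[
(\lambda u-\lambda'u')\cdot(ru-r'u')\le-(w-w')\cdot(z-z').
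\]
The left-hand side equals $(\lambda-\lambda')(r-r')+\frac12(\lambda r'+\lambda'r)\|u-u'\|^2$, and $r,r'\ge\frac14$. Since $w-w'\in H$, the right-hand side equals $-a\cdot b$ with $a=\pi(w-w')$ and $b=\pi(z-z')$. Finally, $-a\cdot b\le\frac14\|b-a\|^2$ and $b-a=\xi-\xi'$.
\end{proof}

The next proof assigns to each contact a cylinder in $\R\times H$, whose volume grows with the multiplier. Contacts with very different multipliers receive disjoint cylinders, even when they stem from different tolerances. This is what produces a sum over all tolerances.

In both remaining proofs the directions $v$ are taken from a set $\Sigma\subseteq\Sph$ with nonempty interior relative to $\Sph$. For now $\Sigma=\Sph$. The extra generality is used in Section~\ref{sec_CVOP}.

\begin{proof}[Proof of Theorem~\ref{thm_compact}, necessity]
Let $G$ be compact with tolerance function $\omega$. We verify \eqref{sum}. If $\omega(\epsilon_j)<\epsilon_j^m$, then the $j$-th term is at most $\epsilon_j^{1/2}$, because $k\ge2$. So it suffices to sum over
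\[
J=\{j\ge j_0\mid\omega(\epsilon_j)\ge\epsilon_j^m\},
\]
where $j_0\ge2$ is chosen such that $\epsilon_j\le1/(10m^2j^2)$ for $j\ge j_0$. For $j\in J$ define the integer $L_j$ by
\[
2^{-L_j}\le\frac{\omega(\epsilon_j)}{4\epsilon_j}<2^{1-L_j}.
\]
Then $L_j\le(m-1)j+2\le mj$.

\emph{Step 1: the cylinders.} For each $j\in J$ take the radii $r\in[\frac14,\frac12]$ of the form $\frac14+2i\epsilon_j$ with integer $i$. Take also a largest subset of $\Sigma$ whose points have mutual distances greater than $10\sqrt{\epsilon_j}$. This gives at least $c_2\epsilon_j^{-(m+1)/2}$ pairs $(r,v)$. For each pair select a contact $(w,r,\lambda,u)$ by Lemma~\ref{lem_contact} with $\epsilon=\epsilon_j$. We call $j$ its \emph{scale}. Its \emph{level} is the integer $\ell$ with $2^{-\ell}\le\lambda<2^{1-\ell}$. We have
\begin{equation}\label{level}
1\le\ell\le L_j\qquad\text{and}\qquad\epsilon_j\le\frac1{10\ell^2}.
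\end{equation}
By compactness there is $z\in G(ru)$ with $w\cdot z=\varphi(ru,w)$. With these choices Lemma~\ref{lem_mono} applies to any two selected contacts. Put $\xi=\pi(z-w)$ and define the cylinder
\[
\Big\{(s,\eta)\in\R\times H\ \Big|\ \big|s-(r-\tfrac1\ell)\big|<\epsilon_j,\ \ \|\eta-\xi\|^2<2^{-\ell}\epsilon_j\Big\}.
\]
Its volume is $c_3\,\epsilon_j^{(k+1)/2}\,2^{-\ell(k-1)/2}$. Since $G$ is compact, all cylinders lie in one bounded set. Let $U_\ell$ be the union of the cylinders of level $\ell$, over all scales.

\emph{Step 2: distant levels.} Suppose that cylinders of levels $\ell$ and $\ell'\ge\ell+2$ meet. Put $\bar\epsilon=1/(10\ell^2)$. By \eqref{level}, the tolerances of both scales are at most $\bar\epsilon$. Hence
\[
r-r'>\frac1\ell-\frac1{\ell'}-2\bar\epsilon\ge\frac2{3\ell^2}-2\bar\epsilon>4\bar\epsilon
\qquad\text{and}\qquad\frac14\|\xi-\xi'\|^2\le2^{-\ell}\bar\epsilon .
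\]
Moreover $\lambda-\lambda'\ge2^{-\ell-1}$, so $(\lambda-\lambda')(r-r')>2\cdot2^{-\ell}\bar\epsilon$. This contradicts \eqref{mono}. Thus no point lies in more than two of the sets $U_\ell$, and
\begin{equation}\label{finitevol}
\sum_{\ell\ge1}\vol U_\ell<\infty .
\end{equation}

\emph{Step 3: equal level and equal scale.} Suppose that the cylinders of two pairs $(r,v)$ and $(r',v')$ of scale $j$ and level $\ell$ meet. Then $|r-r'|<2\epsilon_j$, so $r=r'$. Now \eqref{mono} gives $\frac142^{-\ell}\|u-u'\|^2\le2^{-\ell}\epsilon_j$. Hence $\|v-v'\|\le(4+2+4)\sqrt{\epsilon_j}$, so $v=v'$.

The cylinders of scale $j$ and level $\ell$ are therefore disjoint subsets of $U_\ell$. Their number is at most $c_3^{-1}\epsilon_j^{-(k+1)/2}2^{\ell(k-1)/2}\vol U_\ell$. Summing over $\ell\le L_j$ and comparing with the number of pairs, we obtain
\begin{equation}\label{M}
\epsilon_j^{-(m-k)/2}\le c_4M(L_j),\qquad\text{where }M(L)=\sum_{\ell=1}^L2^{\ell(k-1)/2}\vol U_\ell .
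\end{equation}

\emph{Step 4: summation.} Fix $L$. Since $m>k$, the numbers $\epsilon_j^{-(m-k)/2}$ with $j\in J$ and $L_j=L$ are distinct terms of an increasing geometric progression. By \eqref{M} their sum is at most $c_5M(L)$. Using $\omega(\epsilon_j)/\epsilon_j<8\cdot2^{-L_j}$, we get
\begin{align*}
\sum_{j\in J}\frac{\omega(\epsilon_j)^{(k-1)/2}}{\epsilon_j^{(m-1)/2}}
&=\sum_{j\in J}\Big(\frac{\omega(\epsilon_j)}{\epsilon_j}\Big)^{(k-1)/2}\epsilon_j^{-(m-k)/2}
\le c_6\sum_{L\ge1}2^{-L(k-1)/2}M(L)\\
&=c_6\sum_{\ell\ge1}\vol U_\ell\sum_{L\ge\ell}2^{-(L-\ell)(k-1)/2}.
\end{align*}
This is finite by \eqref{finitevol}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_bounded}, necessity]
Suppose that $\omega(\delta_i)\ge4\lambda_0\delta_i$ for some $\lambda_0>0$ and some sequence $\delta_i\to0$. Fix $r=\frac12$ and $v\in\Sigma$. Lemma~\ref{lem_contact} gives contacts $(w_i,r,\lambda_i,u_i)$ with $\lambda_0\le\lambda_i<1$ and $u_i\to v$. Along a subsequence, $w_i\to w\in\Delta$ and $\lambda_i\to\lambda\ge\lambda_0$.

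By continuity in the weight, $\varphi(\cdot,w_i)\to\varphi(\cdot,w)$ pointwise on $B$. These functions are convex, so the convergence is uniform on $B_r$ \cite[Theorem 10.8]{R70}. Passing to the limit in \eqref{contact} shows that $(w,r,\lambda,v)$ is a contact.

The weight $w$ lies in the relative interior of a face $\Delta_v$ of $\Delta$. The concave function $\varphi(rv,\cdot)$, restricted to this face, has a supergradient at $w$. So there is $z\in\R^k$ with $w\cdot z=\varphi(rv,w)$ and $w'\cdot z\ge\varphi(rv,w')$ for all $w'\in\Delta_v$. Put $\xi_v=\pi(z-w)$. Whenever $\Delta_v=\Delta_{v'}$, Lemma~\ref{lem_mono} applies and yields
\[
\lambda_0\|v-v'\|^2\le\|\xi_v-\xi_{v'}\|^2 .
\]
There are finitely many faces. Hence $\Sigma$ is a finite union of Lipschitz images of subsets of $H$. Since $\dim H=k-1<m-1$, the set $\Sigma$ has spherical measure zero. This contradicts the fact that it has interior points.
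\end{proof}

The last proof also applies to $k=2$. The assumption $k<m$ cannot be dropped from the theorems: for $k=m$, a single cube serves all $j$ in the first construction, and $\omega$ can be linear.

We close this subsection with a bi-objective counterpart of the relations in \cite{KR22}. It covers both directions, for exact as well as approximate solutions.

\begin{corollary}
For every $m\ge3$ there are a compact lifting $G$ of $B$ with two objectives and a constant $K$ such that the following holds for every problem \eqref{CP} with $Y\subseteq B$.
\begin{enumerate}
\item The $(x,y)$-components of an infimizer of \eqref{MOCP} form a solution of \eqref{CP}. If $\bar S$ is a solution of \eqref{CP}, then the feasible points $(x,y,z)$ with $(x,y)\in\conv\bar S$ form an infimizer.
\item For $\epsilon\le1$, the $(x,y)$-components of a finite $\epsilon^m$-infimizer form a finite $\epsilon$-solution. If $\bar S$ is a finite $\epsilon$-solution, then there is a finite $K\epsilon$-infimizer with $(x,y)$-components in $\conv\bar S$.
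\end{enumerate}
\end{corollary}

\begin{proof}
The function $\omega(\epsilon)=\epsilon^m$ satisfies \eqref{test} for $k=2$. Take the lifting of Theorem~\ref{thm_compact}, and let $K/2>0$ be a Lipschitz constant for it. The first statement in (2) then holds by definition.

If $Y'$ is the convex hull of the $y$-components of an infimizer, then $\varphi_{Y'}=\varphi_Y$. Lemma~\ref{lem_detect}~(2) gives $Y\subseteq\cl Y'$.

For the converse statements let $Y'=\conv\proj_y[\bar S]$. If $Y\subseteq Y'+B_\epsilon$, then $\varphi_{Y'}\le\varphi_Y+K\epsilon/2$. For a solution $\bar S$ this holds for all $\epsilon>0$, so the upper images for $Y'$ and $Y$ coincide. For a finite $\epsilon$-solution, take a finite $\frac{K\epsilon}2$-infimizer of the problem with feasible set $\conv\bar S$ and apply Lemma~\ref{lem_basic}~(2).
\end{proof}

\subsection{Examples}

We give three examples. The first evaluates the integral test. The other two compare it with what can be learned by counting points.

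\begin{example}\label{ex_log}
Let $2\le k<m$ and $\alpha_*=\frac{m-1}{k-1}$. A compact lifting with tolerance function $\epsilon^\alpha$ exists if and only if $\alpha>\alpha_*$. For $\beta\ge0$, a compact lifting with tolerance function
\[
\epsilon^{\alpha_*}\big(\log(2/\epsilon)\big)^{-\beta}
\]
exists if and only if $\beta>\frac2{k-1}$. For projections onto $\R^3$ and two objectives, $\epsilon^2/\log^3(2/\epsilon)$ is thus possible, while $\epsilon^2/\log^2(2/\epsilon)$ is not.

By contrast, for every $m\ge4$ there is a non-compact lifting with three objectives and tolerance function $\epsilon/\log\log(3/\epsilon)$. The price is visible in the vectors $z^\nu$ of the construction, whose entries grow exponentially with the number of directions used.
\end{example}

\begin{example}\label{ex_count}
By \cite{BI75}, a compact convex subset of a fixed cube in $\R^k$ contains $O(\delta^{-(k-1)/2})$ points whose convex hull is within Hausdorff distance $\delta$ of it. For compact $G$ and closed $Y$, problem \eqref{MOCP} therefore has a finite $\delta$-infimizer of this size. Replacing each point by a minimizer that dominates it gives a finite $\delta$-solution.

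On the other hand, a finite $\epsilon$-solution for $Y=B$ needs at least a constant multiple of $\epsilon^{-(m-1)/2}$ points. So $\omega(\epsilon)=O(\epsilon^{\alpha_*})$ is necessary, even if Definition~\ref{def_tol} is required only for finite $\omega(\epsilon)$-solutions.

Conversely, take $\beta=\frac{2(1+\eta)}{k-1}$ with $\eta>0$ in Example~\ref{ex_log}. Then \eqref{MOCP} has a finite $\omega(\epsilon)$-solution with
\[
O\big(\epsilon^{-(m-1)/2}\log^{1+\eta}(2/\epsilon)\big)
\]
points. In the worst-case number of points, the detour through two objectives thus costs little more than one logarithm.
\end{example}

\begin{example}
Suppose the lifting may depend on the tolerance. Use only one index $j$ in the first construction, with $s_j=\gamma\,\epsilon_j^{(m-k)/(2k-2)}$. The cubes fit into $\Delta$ for some $\gamma$ independent of $j$, and $A$ and $R$ can be chosen independent of $j$ too. Step 3 produces the gap $s_j^2\epsilon_j=\gamma^2\epsilon_j^{\alpha_*}$.

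So the critical exponent is attained at every single tolerance, by liftings contained in one fixed compact set. The obstruction in Theorem~\ref{thm_compact} arises only when one lifting has to serve all tolerances.
\end{example}

\section{Liftings Corresponding to \eqref{CVOP}}\label{sec_CVOP}

Vector optimization and projection are related in \cite[Section 4]{KR22}. We use this relation to ask whether an ordering cone makes it cheaper to reduce the number of objectives. It turns out that it does not.

Let $C\subseteq\R^m$ be a closed, pointed, solid convex cone. Let $\mathcal X$ be a nonempty convex set and let $\Gamma:\mathcal X\to B$ be $C$-convex. Consider
\begin{equation}\label{CVOP}\tag{CVOP}
\min\Gamma(x)\text{ with respect to }\le_C\text{ subject to }x\in\mathcal X,
\end{equation}
with upper image $\mathcal G=\cl(\Gamma[\mathcal X]+C)$. Following \cite{DLSW22}, a nonempty finite set $\bar X\subseteq\mathcal X$ is a finite $\epsilon$-infimizer if
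\[
\mathcal G\subseteq\conv\Gamma[\bar X]+C+B_\epsilon .
\]
For a lifting $G$ of $B$ we obtain the associated problem
\begin{equation}\label{MOCP2}
\min z\text{ with respect to }\le_{\R^k_+}\text{ subject to }x\in\mathcal X,\ \Gamma(x)\le_Cy,\ (y,z)\in G .
\end{equation}
Call a nondecreasing function $\omega:(0,1]\to(0,\infty)$ a \textbf{$C$-tolerance function} of $G$ if, for all such problems and all $\epsilon\in(0,1]$, the $x$-components of each finite $\omega(\epsilon)$-infimizer of \eqref{MOCP2} form a finite $\epsilon$-infimizer of \eqref{CVOP}.

\begin{theorem}\label{thm_CVOP}
For every cone $C$ as above, Theorems~\ref{thm_compact} and~\ref{thm_bounded} remain true with $C$-tolerance functions in place of tolerance functions.
\end{theorem}

\begin{proof}
Problem \eqref{MOCP2} is \eqref{MOCP} for a projection with $Y=(\Gamma[\mathcal X]+C)\cap B$. A finite $\epsilon$-solution of this projection, with $x$-components $\bar X$, satisfies
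\[
\Gamma[\mathcal X]\subseteq Y\subseteq\conv\Gamma[\bar X]+C+B_\epsilon .
\]
The right-hand side is closed and is unchanged by adding $C$, so it contains $\mathcal G$. Every tolerance function is therefore a $C$-tolerance function. This proves sufficiency.

For necessity, let $\omega$ be a $C$-tolerance function of $G$, and put
\begin{align*}
G^C&=\{(y,z)\mid y\in B,\ (y',z)\in G\text{ for some }y'\in\{y\}+C\},\\
\Sigma&=\{v\in\Sph\mid v\cdot c\le0\text{ for all }c\in C\}.
\end{align*}
The set $G^C$ is a lifting of $B$, and it is compact if $G$ is. Since $C$ is closed and pointed, $\Sigma$ has nonempty interior in $\Sph$.

Let $v\in\Sigma$, and let $Y'=B_r$ and $Y$ be as in the proof of Lemma~\ref{lem_contact}. Take $\mathcal X=Y$ and let $\Gamma$ be the identity. Then the feasible pairs $(x,z)$ of \eqref{MOCP2} are exactly the elements of $G^C$ with $x\in Y$.

Suppose \eqref{gap} failed for $G^C$ at every weight. By Lemma~\ref{lem_basic}, problem \eqref{MOCP2} would have a finite $\omega(\epsilon)$-infimizer with all $x$-components in $B_r$. This is impossible, since $v\in\Sigma$ implies that the point $(r+2\epsilon)v\in\mathcal G$ has distance at least $2\epsilon$ from $B_r+C$.

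So \eqref{gap} holds for some weight, and the conclusion of Lemma~\ref{lem_contact} holds for $G^C$ and all $v\in\Sigma$. The two necessity proofs use the tolerance function only through this conclusion. Applying them to $G^C$ finishes the proof.
\end{proof}

For $C=\R^m_+$, Theorem~\ref{thm_CVOP} gives the exact price of replacing $m$ convex objectives with a known bound by $k<m$ objectives through one compact lifting, and for $k\ge3$ through an arbitrary one.

\end{document}
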